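\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eb}{\varepsilon_{\mathrm{bias}}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Removing Smoothness from Concave\\ Multi-Objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective reinforcement learning often seeks a policy that maximizes a concave utility $f$ of $M$ discounted returns. For general policy parameterizations, Ganesh and Aggarwal obtained $\tO(\epsilon^{-2})$ sample complexity when $f$ has a Lipschitz gradient. That condition excludes max-min fairness, Tchebycheff scalarization and exact constraint penalties.

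We show that smoothness is unnecessary. For every concave $f$ that is $C$-Lipschitz in the maximum norm, a polynomial-time natural policy gradient method uses $\tO(C^2(1-\gamma)^{-4}\epsilon^{-2})$ transitions, for fixed policy-class constants. With high probability it returns a single policy that is $\epsilon$-optimal up to the usual approximation error. The bound is logarithmic in $M$, is optimal in $C/\epsilon$ up to logarithms, and improves the horizon dependence for smooth utilities as well. Fisher non-degeneracy and compatible approximation are needed only on a superlevel set, which avoids the recently identified triviality of their global forms. The method never estimates a derivative of $f$. It averages natural gradients under a local Gibbs distribution and recovers that average from utility values.
\end{abstract}

\section{Introduction}

A policy that serves several users or tasks has a vector of discounted returns $\J^\pi\in\R^M$, and a concave utility $f(\J^\pi)$ specifies how to trade them off. Some of the most common utilities are not differentiable. Examples are
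\[
\min_m J_m^\pi,\qquad -\max_m \lambda_m\,|J^\pi_m-t_m|,\qquad J_1^\pi-\lambda\max_{m\ge2}\,(t_m-J_m^\pi)_+ ,
\]
with positive weights and given targets $t_m$. Their maximizers typically lie on a kink, where several objectives tie or a constraint is active.

For smooth $f$ and general parameterized policies, Bai, Agarwal and Aggarwal \cite{bai} proved an $\tO(\epsilon^{-4})$ sample complexity. Ganesh and Aggarwal \cite{ga} reduced it to $\tO(\epsilon^{-2})$ by combining natural policy gradient (NPG) with a multi-level Monte Carlo (MLMC) estimate of $\nabla f(\J^\pi)$. Their variance bound grows as $L_f^2$, where $L_f$ is the Lipschitz constant of the partial derivatives. Smoothing a kink to accuracy $\epsilon$ makes $L_f$ of order $1/\epsilon$, so this route gives no better than $\epsilon^{-4}$ for the utilities above. Standard primal-dual methods tolerate kinks, but they control a mixture of iterates, each of which may have poor utility. This leaves the following question.
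\[
\fbox{\begin{minipage}{0.9\linewidth}\centering
Do $\tO(\epsilon^{-2})$ samples suffice to find one $\epsilon$-optimal parameterized policy when the concave utility is only Lipschitz?
\end{minipage}}
\]
We prove that they do. Throughout, $H=1/(1-\gamma)$ denotes the effective horizon.

\paragraph{Technical overview and novelty.}
Near a kink, an accurate return estimate can give a completely wrong supergradient. We therefore avoid supergradients. Let $U(\theta)=f(\J^{\pi_\theta})$ and let $F$ be the Fisher matrix. If $x$ has density proportional to $\exp(U(x)/\tau-\|x-c\|^2/2\sigma^2)$, formal integration by parts gives
\begin{equation}\label{eq:formal}
\E\big[F(x)^{-1}\nabla U(x)\big]=\frac{\tau}{\sigma^2}\,\E\big[F(x)^{-1}(x-c)-\sigma^2\operatorname{div}F(x)^{-1}\big].
\end{equation}
On the right, $f$ enters only through its values, and these are stable under estimation error.

Three steps turn \eqref{eq:formal} into an algorithm. First, we prove a discrete version for a Metropolis walk on an estimate of $U$, without requiring the walk to mix. Second, we correct for the estimation error with a scalar weight. This weight is Lipschitz in the returns, so MLMC can debias it. Third, we release the occasional large MLMC corrections gradually and adapt a target utility level. This keeps the walk in the region where the assumptions hold.

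\subsection{Main Contributions}
\begin{itemize}
\item \textbf{The optimal rate without smoothness.} Theorem~\ref{thm:main} finds a single policy from $\tO(C^2H^4\epsilon^{-2})$ transitions for any $C$-Lipschitz concave utility. For max-min fairness $C=1$, so the cost is polylogarithmic in $M$. The number of policies run in the environment is polylogarithmic in $1/\epsilon$.
\item \textbf{Weaker conditions on the policy class.} The Fisher and approximation conditions are imposed only on a superlevel set, and we do not assume that the iterates stay there. Theorem~\ref{thm:ascent} also removes the requirement of a finite initial Kullback--Leibler (KL) divergence, at the cost of a factor $\sqrt H$.
\end{itemize}
Table~\ref{tab} compares the guarantees. Our bounds contain high powers of the condition number of the policy class, and the running time is a polynomial of large degree. The algorithms are therefore of theoretical interest.

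\begin{table}[t]
\centering\small
\caption{Dependence on $H$ and $\epsilon$, up to logarithms. The exponents of $H$ for \cite{ga} come from its stated parameters, after rescaling $\epsilon$ in the final error bounds of its appendix.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Result & Lipschitz condition on & Finite KL needed & Transitions & Guarantee\\
\midrule
\cite[Theorem 1]{ga} & $\nabla f$ & yes & $H^{13}\epsilon^{-2}$ & in expectation\\
\cite[Theorem 2]{ga} & $\nabla f$ and $\nabla^2f$ & yes & $H^{11}\epsilon^{-2}$ & in expectation\\
Theorem~\ref{thm:main} & $f$ & yes & $H^{4}\epsilon^{-2}$ & high probability\\
Theorem~\ref{thm:ascent} & $f$ & no & $H^{9/2}\epsilon^{-2}$ & high probability\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\paragraph{Concave utilities and constraints.}
The closest work is \cite{ga}, whose setting and MLMC construction we adopt. Lin, Magd and Vaswani \cite{lin} obtain $\tO(\epsilon^{-2})$ in linear and bilinear MDPs. They handle exploration, which we do not, but require smooth utilities. Fenchel duality treats nonsmooth utilities through mixture policies \cite{zahavy}. For constrained problems with general parameterization, Mondal and Aggarwal prove $\tO(\epsilon^{-2})$ for averages over iterates \cite{ma-avg}. Their last-iterate result \cite{ma-last} has error $\cO(\epsilon+\eb^{1/6})$ and cost $\tO(\epsilon^{-2}\min\{\epsilon^{-2},\eb^{-1/3}\})$, where $\eb$ is the approximation error of the policy class.

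\paragraph{Policy gradient with general parameterization.}
For one reward, the $\epsilon^{-2}$ rate is known \cite{fatkhullin,ma-anpg}. Cesani, Papini and Restelli \cite{cesani} prove an upper bound of $\tO(H^4\epsilon^{-2})$ trajectories of mean length $H$ under weak gradient domination, and a lower bound of $\Omega(H^2\epsilon^{-2})$ trajectories. Naskar et al.\ \cite{naskar} show that the usual assumptions, if imposed at every parameter, already make the initial policy near-optimal. They remedy this for one reward by exploratory regression, whereas we localize the assumptions.

\paragraph{Sampling methods for optimization.}
Several of our tools are borrowed. Averaging under a local Gibbs measure is the idea behind Entropy-SGD \cite{entropy}. Zhang, Liang and Charikar \cite{zlc} use vector fields and the stability of Gibbs measures to optimize a population risk through an empirical one. Approximate stationarity without mixing comes from \cite{bala,liu}. We also use randomized MLMC \cite{bg}, error feedback \cite{ef}, and the KL potential of \cite{akl}. Our contribution is to build from these a derivative-free estimator of an averaged natural gradient and to prove global convergence with it.

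\section{Problem Setting}

Consider a discounted Markov decision process with unknown transitions, rewards $r_1,\dots,r_M\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. For a stationary policy $\pi$, let $J_m^\pi=\E\sum_{t\ge0}\gamma^tr_m(s_t,a_t)$ and let $A_m^\pi$ be the corresponding advantage function. Let $d^\pi$ and $\nu^\pi$ be the normalized discounted state and state-action occupancies. The learner runs policies from $\rho$, and its sample complexity is the expected number of transitions.

The policies $\pi_\theta$, $\theta\in\R^d$, have positive densities with respect to a common measure, differentiable in $\theta$. Write
\[
\J(\theta)=\J^{\pi_\theta},\quad U(\theta)=f(\J(\theta)),\quad \psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s),\quad F(\theta)=\E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top].
\]
Let $\pi^*$ be an optimal policy and $\nu^*=\nu^{\pi^*}$. Unmarked norms are Euclidean or operator norms.

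\begin{assumption}[Concavity and Lipschitz continuity]\label{as:f}
On a closed box $\mathcal Y\subseteq[0,H]^M$ containing $\J^{\pi^*}$ and every $\J(\theta)$, the function $f$ is concave and satisfies $|f(y)-f(y')|\le C\|y-y'\|_\infty$.
\end{assumption}

We write $\lambda\in\partial f(y)$ if $f(y')\le f(y)+\ip{\lambda}{y'-y}$ for all $y'\in\mathcal Y$. Estimated returns are clipped to $\mathcal Y$ before $f$ is applied, which cannot increase their error.

\section{Algorithm}\label{sec:alg}

The algorithms use the constants $G_1,G_2,\mu,D$ of Section~\ref{sec:as} and an initial parameter $\theta_0$. Put $\kappa=(G_1^2+G_2)/\mu$. After translating and rescaling $\theta$ and dividing $f$ by $C$, we may assume
\[
\theta_0=0,\qquad G_1,G_2\le1,\qquad \mu=1/\kappa,\qquad C=1 .
\]
We use these units in the algorithms and their analysis. The trace of $F(0)$ shows that $d\le\kappa$. Given an accuracy $\epsilon\le1$ and a temperature $\tau$, set
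\begin{gather*}
\Xi=\big(C_0\kappa HM(1+D)/\epsilon\big)^5,\qquad \iota=\log\Xi,\qquad \eta=\kappa\iota^2,\qquad R=\frac1{2\sqrt H},\\
h=\Xi^{-7},\qquad T=\lceil\Xi^{18}\rceil,\qquad n=\lceil\eta^3H^2/\tau^2\rceil,
\end{gather*}
where $C_0$ is a sufficiently large absolute constant. Theorem~\ref{thm:main} uses $\tau=\epsilon/(\kappa^3\iota^7)$. Theorem~\ref{thm:ascent} uses $\tau=\epsilon/(\kappa^3\sqrt H\iota^7)$ and puts $D=0$ in the definition of $\Xi$.

\subsection{Estimating the Utility near a Policy}

A \emph{rollout} of $\pi_c$ lasts $l\ge1$ steps with probability $(1-\gamma)\gamma^{l-1}$. Its mean length is $H$, and its final state-action pair has law $\nu^{\pi_c}$. Rewards and scores below are evaluated at this final pair. Let $W_c^x$ be the product of the ratios $\pi_x(a_t|s_t)/\pi_c(a_t|s_t)$ over the rollout. Then
\begin{equation}\label{eq:is}
J_m(x)=H\,\E_c[W_c^xr_m],\qquad F(x)=\E_c[W_c^x\psi_x\psi_x^\top].
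\end{equation}
Let $\cN(c)=\{x\in h\mathbb Z^d:\|x-c\|\le R\}$. To build a \emph{surrogate at $c$}, draw $n$ fresh rollouts of $\pi_c$ and split them into $\lceil100\kappa\iota\rceil$ equal groups, discarding the remainder. For $x\in\cN(c)$, let $\wh J_m(x)$ be the median of the group means of $HW_c^xr_m$, and put $\wh U(x)=f(\wh\J(x))$. These values are computed only when needed.

\subsection{The Gibbs Step}

Given a surrogate at $c$, a starting point $y\in\cN(c)$, a level $\ell$ and a width $\sigma$, define
\[
\wh g(x)=\frac{(\ell-\wh U(x))_+}{\tau},\qquad
\wh V(x)=\wh g(x)+\frac{\|x-c\|^2}{2\sigma^2},\qquad
\cX=\{x\in\cN(c):\wh V(x)\le\wh V(y)+\eta\}.
\]
The Metropolis walk at $x$ proposes a uniformly random neighbor $x'=x\pm he_i$. It accepts with probability $\min\{1,e^{\wh V(x)-\wh V(x')}\}$ if $x'\in\cX$, and rejects otherwise. The routine $\mathrm{Gibbs}(c,y,\ell,\sigma)$ runs this walk from $y$ for a number of steps uniform on $\{0,\dots,T-1\}$ and returns the endpoint $x$. It uses no new samples. The outcome is a \emph{hit} if $\wh U(x)\ge\ell-2\tau$ and a \emph{miss} otherwise. Algorithm~\ref{alg:ascent} uses this routine to seek gains of decreasing size.

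\begin{algorithm}[t]
\caption{Gibbs Ascent}\label{alg:ascent}
\begin{algorithmic}[1]
\State $y\gets0$, $N\gets\lceil\kappa\sqrt H\iota^2\rceil$
\For{$u=H,H/2,H/4,\dots$ as long as $u\ge\kappa\eta\tau$}
\For{$N$ rounds}
\State Build a surrogate $\wh U$ at $y$
\State $x\gets\mathrm{Gibbs}\big(y,\,y,\,\wh U(y)+u,\,\sqrt{\tau/(64Hu)}\big)$; on a hit, set $y\gets x$
\EndFor
\EndFor
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\subsection{Natural Policy Gradient Estimation}

Let $B=F^{-1}$ and $g=(\ell-U)_+/\tau$. At the endpoint $x$ we estimate $w(x)X(x)$, where
\[
w(x)=e^{\wh g(x)-g(x)},\qquad X(x)=B(x)(x-c)+\sigma^2q(x),\qquad q(x)=\sum_{i=1}^d\frac{B(x-he_i)-B(x)}{h}\,e_i .
\]
The vector $X$ discretizes the right side of \eqref{eq:formal}. The weight $w$ converts the empirical Gibbs density into the true one.

\paragraph{The direction.}
Draw $n$ fresh rollouts of $\pi_x$, and let $\wh F(x')$ be the sample mean of $W_x^{x'}\psi_{x'}\psi_{x'}^\top$. Clip the eigenvalues of $\wh F(x)$ to $[1/\kappa,1]$ and invert to obtain $\wh B$. Let $\wh\Delta_i$ be the projection of $(\wh F(x)-\wh F(x-he_i))/h$ onto the Frobenius ball of radius $4\sqrt H$. Set
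\begin{equation}\label{eq:Xhat}
\wh q=\sum_{i=1}^d\wh B\wh\Delta_i\wh Be_i,\qquad \wh X=\wh B(x-c)+\sigma^2\wh q .
\end{equation}

\paragraph{The MLMC weight.}
Take another, independent stream of rollouts of $\pi_x$. Let $\bar\J_j$ be $H$ times the mean reward vector of its first $2^jn$ rollouts. Draw $Q$ with $\Pr(Q=j)=2^{-j}$ for $j\ge1$, and let $Q_{\max}=\lceil\log_2\Xi\rceil$. Set
\begin{equation}\label{eq:Y}
\chi_j=\exp\Big(\operatorname{clip}_{[-1,1]}\Big[\wh g(x)-\frac{(\ell-f(\bar\J_j))_+}{\tau}\Big]\Big),\qquad
Y=\chi_0+\mathbf 1_{\{Q\le Q_{\max}\}}2^Q(\chi_Q-\chi_{Q-1}).
\end{equation}
Only the rollouts needed for $Y$ are drawn. Their expected number is at most $(Q_{\max}+1)n$.

\subsection{Policy Update}

The intended step is $Y\wh X/\kappa$, but $Y$ is occasionally large. Algorithm~\ref{alg:npg} therefore applies $\wh X/\kappa$ at once and stores the remainder in a buffer $\beta$, from which it releases a vector of length at most $\sigma$ per round.

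\begin{algorithm}[t]
\caption{Gibbs Natural Policy Gradient}\label{alg:npg}
\begin{algorithmic}[1]
\State $\sigma\gets1/(\kappa^2\sqrt H\iota^2)$, $K\gets\lceil(\kappa+D)\kappa^2H\iota\rceil$
\State $y_0\gets$ output of Algorithm~\ref{alg:ascent}, $c_0\gets y_0$, $\beta_0\gets0$
\For{$k=0,\dots,K-1$}
\State Build a surrogate $\wh U$ at $c_k$; if $k=0$, set $\ell_0\gets\wh U(y_0)$
\State $y_{k+1}\gets\mathrm{Gibbs}(c_k,y_k,\ell_k,\sigma)$
\State $\ell_{k+1}\gets\ell_k+2\eta\tau$ on a hit, and $\ell_{k+1}\gets\ell_k-2\eta\tau$ on a miss
\State Compute $\wh X_k$ and $Y_k$ from \eqref{eq:Xhat} and \eqref{eq:Y} at $x=y_{k+1}$
\State $\tilde\beta_k\gets\beta_k+(Y_k-1)\wh X_k/\kappa$, \ $\beta_{k+1}\gets(1-\sigma/\|\tilde\beta_k\|)_+\,\tilde\beta_k$
\State $c_{k+1}\gets c_k+\wh X_k/\kappa+\tilde\beta_k-\beta_{k+1}$
\EndFor
\State \Return a point $y_k$, $0\le k\le K$, with the largest $\ell_k$
\end{algorithmic}
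\end{algorithm}

The \emph{amplified} version of either algorithm makes $\lceil\log_2(2/\delta)\rceil$ independent runs. It evaluates each output with $\cO(H^2\epsilon^{-2}\log(2M/\delta))$ fresh rollouts and returns the one with the best estimated utility.

\section{Main Results}

\subsection{Assumptions}\label{sec:as}

This section uses the original units. Fix a margin $\zeta>0$ and let
\[
\Theta=\{\theta\in\R^d:U(\theta)>U(\theta_0)-\zeta\}.
\]

\begin{assumption}\label{as:score}
For all $\theta,\theta'\in\R^d$ and all $(s,a)$, we have $\|\psi_\theta(s,a)\|\le G_1$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le G_2\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}\label{as:fisher}
There is $\mu>0$ such that $F(\theta)\succeq\mu I$ for all $\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{as:transfer}
For each $\theta\in\Theta$ there is some $\lambda\in\partial f(\J(\theta))$ such that $\omega=F(\theta)^{-1}\sum_m\lambda_m\nabla J_m(\theta)$ satisfies
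\[
\E_{\nu^*}\Big[\Big(\sum_m\lambda_mA_m^{\pi_\theta}-(1-\gamma)\ip{\omega}{\psi_\theta}\Big)^2\Big]\le\eb .
\]
\end{assumption}

\begin{assumption}\label{as:kl}
$\E_{s\sim d^{\pi^*}}\KL(\pi^*(\cdot|s)\,\|\,\pi_{\theta_0}(\cdot|s))\le D<\infty$.
\end{assumption}

\paragraph{Discussion of assumptions.}
For differentiable $f$, Assumptions~\ref{as:score}--\ref{as:transfer} are those of \cite{ga}, with the last two restricted to $\Theta$. We omit the factor $1/2$ in their squared loss, as their proof does when it derives the error term $H\sqrt{\eb}$. That proof also uses Assumption~\ref{as:kl}. Their smoothness condition bounds the partial derivatives of $f$ by a constant $C_\partial$, and this gives Assumption~\ref{as:f} with $C=MC_\partial$. The algorithms need not know $\eb$ or $\lambda$.

The restriction to $\Theta$ matters. By \cite[Theorem 3.5]{naskar}, a bounded differentiable function $U$ with $u-U\le\mathrm{const}\cdot\|\nabla U\|$ on all of $\R^d$ satisfies $U\ge u$ everywhere. In view of Lemma~\ref{lem:key}, imposing the assumptions of \cite{ga} on all of $\R^d$ thus places every policy within $H\sqrt{\eb}$ of the optimum. Proposition~\ref{prop:lower} shows that our local assumptions leave a statistically hard problem.

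\subsection{Main Theorems}

Here $\tO$ hides factors polylogarithmic in $\kappa,H,M,1+D,C/\epsilon$ and $1/\delta$.

\begin{theorem}[Gibbs NPG]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:kl} hold, let $\delta\in(0,1)$, and let $0<\epsilon\le\min\{C,\zeta/((\kappa+D)H)\}$. With probability at least $1-\delta$, the amplified Algorithm~\ref{alg:npg} returns $\wh\theta$ with
\begin{equation}\label{eq:goal}
f(\J^{\pi^*})-f(\J^{\pi_{\wh\theta}})\le\frac{\sqrt{\eb}}{1-\gamma}+\epsilon .
\end{equation}
It runs $\tO(\kappa^2(\kappa+D)H)$ policies in the environment, and its sample complexity is
\[
\tO\left(\frac{\kappa^{11}(\kappa+D)\,C^2}{(1-\gamma)^4\,\epsilon^2}\right).
\]
\end{theorem}

\begin{theorem}[Gibbs Ascent without a KL Bound]\label{thm:ascent}
Let Assumptions~\ref{as:f}--\ref{as:transfer} hold, let $\delta\in(0,1)$, and let $0<\epsilon\le\min\{C,\zeta\}$. With probability at least $1-\delta$, the amplified Algorithm~\ref{alg:ascent} satisfies \eqref{eq:goal}. It runs $\tO(\kappa\sqrt H)$ policies, and its sample complexity is $\tO(\kappa^{10}C^2H^{9/2}\epsilon^{-2})$.
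\end{theorem}

In both theorems, the expected number of arithmetic operations and evaluations of $f$, $\pi_\theta$ and $\psi_\theta$ is polynomial in $\Xi$ and $\log(1/\delta)$, hence in the problem parameters.

The next statement shows that the dependence on $C/\epsilon$ is optimal up to logarithms. Its proof is a standard two-point argument, and the rate corresponds to that of \cite{cesani}. We include it to verify the bound under our hypotheses.

\begin{proposition}\label{prop:lower}
Let $\gamma\ge1/2$ and $\epsilon\le CH/200$. There are two instances satisfying Assumptions~\ref{as:f}--\ref{as:kl} with $M=2$, $\kappa=18$, $D=\log2$, $\zeta=CH/48$ and $\eb=0$ such that any learner achieving \eqref{eq:goal} with probability $3/4$ on both has sample complexity $\Omega(C^2H^3\epsilon^{-2})$.
\end{proposition}

\section{Convergence Analysis of Gibbs Natural Policy Gradient}

\subsection{Proof Overview}

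Define the target value, the potential and the comparator score by
\[
u^*=f(\J^{\pi^*})-H\sqrt{\eb},\qquad
\Phi(\theta)=\E_{s\sim d^{\pi^*}}\KL(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s)),\qquad b(\theta)=\E_{\nu^*}[\psi_\theta].
\]
The field $b$ is $1$-Lipschitz and has norm at most $1$. Under Assumption~\ref{as:kl}, $\Phi$ is finite and $\nabla\Phi=-b$.

We show that, as long as the level is below $u^*-\epsilon/4$, the expected decrease of $\Phi$ is proportional to the probability of a miss, up to a small error. Since $\Phi\ge0$, there cannot be many misses. The level rises on every hit, so it must soon pass $u^*-\epsilon/4$.

In the analysis, $\cO(\cdot)$ hides absolute constants that do not depend on $C_0$. By taking $C_0$ large, we may assume that $\iota$ exceeds any given absolute constant. We may also assume that each of $M$, $\kappa\iota$, $5\kappa^3\sqrt H$, $2H^{3/2}/\tau$, $\sigma^{-2}$ and the number of rounds in one run is at most $\Xi/100$. The lemmas assume the hypotheses of the theorem in which they are used, and are proved in the appendices.

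\subsection{Convergence Framework}

Call a surrogate at $c$ \emph{accurate} if $|\wh U-U|\le\tau/\eta$ on $\cN(c)$.

\begin{lemma}[Local Evaluation]\label{lem:eval}
The function $U$ is $2H^{3/2}$-Lipschitz, and $F$ is $4\sqrt H$-Lipschitz in Frobenius norm. For $\|x-c\|\le R$,
\begin{equation}\label{eq:Fdiff}
\E_c\|W_c^x\psi_x\psi_x^\top-\psi_c\psi_c^\top\|_F^2\le16H\|x-c\|^2 .
\end{equation}
Moreover $|\cN(c)|\le e^{8\kappa\iota}$, and a surrogate is accurate with probability at least $1-\Xi^{-3}$.
\end{lemma}

From now on we analyze the process in which every inaccurate surrogate is replaced by $U$. It agrees with a run of the actual algorithm except with probability $\Xi^{-2}$. All surrogates may therefore be taken to be accurate.

\begin{lemma}[Comparator Inequality]\label{lem:key}
For almost every $\theta\in\Theta$, we have $\ip{B(\theta)b(\theta)}{\nabla U(\theta)}\ge u^*-U(\theta)$.
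\end{lemma}

The next lemma is the rigorous form of \eqref{eq:formal} that we use.

\begin{lemma}[Gibbs Step]\label{lem:gibbs}
Fix an accurate surrogate, and suppose that
\begin{equation}\label{eq:cond}
\wh V(y)+\eta\le\frac{R^2}{8\sigma^2},\qquad \ell-\tau\big(\wh V(y)+\eta+2\big)>U(0)-\zeta .
\end{equation}
Then every $x\in\cX$ satisfies $\|x-c\|\le R/2$ and $\|q(x)\|\le4\kappa^3\sqrt H$, and every point within $\Xi^{-4}$ of $\cX$ lies in $\Theta$. If also $\ell\le u^*$, the output $x$ of $\mathrm{Gibbs}(c,y,\ell,\sigma)$ satisfies
\[
\E\big[w(x)\ip{b(x)}{X(x)}\big]\ge\sigma^2\Big(\frac{u^*-\ell}{2\tau}\Pr(\mathrm{miss})-\cO(\kappa^2)\Big).
\]
\end{lemma}

\subsection{Bias and Variance of the Estimators}

\begin{lemma}\label{lem:est}
Consider a round of Algorithm~\ref{alg:npg} in which \eqref{eq:cond} holds. Conditionally on the past and the endpoint $x$, the estimators $Y$ and $\wh X$ are independent, and
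\begin{align*}
(i)&\quad |\E Y-w(x)|\le\sigma,\qquad \E(Y-1)^2=\cO(\eta^{-2});\\
(ii)&\quad I\preceq\wh B\preceq\kappa I,\qquad \sigma\|\wh q\|\le\kappa,\qquad \E\|\wh X-X(x)\|\le\sigma\|x-c\|+\sigma^2 .
\end{align*}
\end{lemma}

\subsection{Warm Start and Stability}

\begin{lemma}[Gibbs Ascent]\label{lem:ascent}
The output $y$ of Algorithm~\ref{alg:ascent} satisfies $U(y)\ge U(0)$ and $\|y\|=\cO(\kappa\iota^3)$. With probability $1-\cO(1/\iota)$, it also satisfies $u^*-U(y)\le\cO(\kappa^2\sqrt H\eta\tau)$.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stable}
Let $\Lambda=5\kappa\eta$ and $\bar\sigma=2\sigma\sqrt\Lambda$. In Algorithm~\ref{alg:npg}, $U(y_k)\ge\ell_k-\Lambda\tau$ for all $k\le K$. In every round, \eqref{eq:cond} holds, $\|y_{k+1}-c_k\|\le\bar\sigma$, and $\|\wh X_k\|\le2\kappa\bar\sigma$.
\end{lemma}

Appendix~\ref{app:final} combines these lemmas to prove both theorems.

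\section{Conclusion}

Lipschitz continuity of a concave utility suffices for the optimal $\tO(\epsilon^{-2})$ rate with a single parameterized policy. The reason is that an averaged natural gradient can be computed from utility values, which are stable even where supergradients are not. A factor $H$ remains between our upper and lower bounds. It also remains to reduce the dependence on $\kappa$ and to replace the lattice walk by a practical sampler.

\appendix

\section{Proof of Lemma \ref{lem:eval}}

Let $t=\|x-c\|\le R$. Each factor of $W_c^x$ lies in $[e^{-t},e^t]$ and has conditional mean one. Its conditional variance is thus at most $(e^t-1)(1-e^{-t})\le2t^2$. Since $2t^2\le(1-\gamma)/2$,
\[
\E_c(W_c^x-1)^2\le\sum_{l\ge1}(1-\gamma)\gamma^{l-1}(1+2t^2)^l-1=\frac{2t^2}{1-\gamma-2\gamma t^2}\le4Ht^2 .
\]
By \eqref{eq:is}, $|J_m(x)-J_m(c)|\le2H^{3/2}t$. Also $\|W_c^x\psi_x\psi_x^\top-\psi_c\psi_c^\top\|_F\le|W_c^x-1|+2t$, which gives \eqref{eq:Fdiff}. Subdividing a segment gives both global Lipschitz bounds.

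Next, $|\cN(c)|\le(1+2R/h)^d\le e^{8\kappa\iota}$. The variable $HW_c^xr_m$ has second moment at most $2H^2$. By Chebyshev's inequality, a group mean has error at most
\[
\cO\big(H\sqrt{\kappa\iota/n}\big)=\cO\big(\tau/(\eta\sqrt\iota)\big)\le\tau/\eta
\]
with probability at least $3/4$. By Hoeffding's inequality, the median has a larger error with probability at most $e^{-12\kappa\iota}$. A union bound over $m$ and $x$ gives failure probability at most $Me^{-4\kappa\iota}\le\Xi^{-3}$. The claim follows because $f$ is $1$-Lipschitz. \qed

\section{Proof of Lemma \ref{lem:key}}

By Rademacher's theorem, $U$ is differentiable almost everywhere. Let $\theta\in\Theta$ be such a point, and take $\lambda,\omega$ from Assumption~\ref{as:transfer}. The function $U(\cdot)-\ip{\lambda}{\J(\cdot)}$ is maximized at $\theta$. Hence $\nabla U(\theta)=\sum_m\lambda_m\nabla J_m(\theta)$ and $\omega=B(\theta)\nabla U(\theta)$. The performance difference identity \cite{kl} states that $J_m^{\pi^*}-J_m(\theta)=H\E_{\nu^*}[A_m^{\pi_\theta}]$. With Cauchy--Schwarz it gives
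\[
f(\J^{\pi^*})-U(\theta)\le\ip{\lambda}{\J^{\pi^*}-\J(\theta)}=H\E_{\nu^*}\Big[\sum_m\lambda_mA_m^{\pi_\theta}\Big]\le\ip{b(\theta)}{\omega}+H\sqrt{\eb}.
\]
Since $B(\theta)$ is symmetric, this is the claim. \qed

\section{Proof of Lemma \ref{lem:gibbs}}

Let $x\in\cX$. The first condition in \eqref{eq:cond} gives $\|x-c\|\le R/2$. Accuracy gives $U(x)\ge\ell-\tau(\wh V(y)+\eta+1)$. Since $U/\tau$ is $\Xi$-Lipschitz, the second condition puts the $\Xi^{-4}$-neighborhood of $x$ inside $\Theta$. For any two points of $\Theta$,
\begin{equation}\label{eq:inv}
B(x')-B(x)=B(x)\big(F(x)-F(x')\big)B(x').
\end{equation}
Thus $B$ is $4\kappa^2\sqrt H$-Lipschitz on $\Theta$, and $\|q(x)\|\le4\kappa^3\sqrt H$. On $\Theta$, the field $v=Bb$ is $\Xi$-Lipschitz and has norm at most $\kappa$.

\paragraph{Approximate detailed balance.}
Let $P$ be the Metropolis kernel, which is reversible for $p_*\propto e^{-\wh V}$ on $\cX$. Let $p_t$ be the law after $t$ steps, so that the output has law $p=T^{-1}\sum_{t<T}p_t$. Stationarity gives $p_*(y)p_t(x)\le p_*(x)$, and therefore
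\begin{equation}\label{eq:tail}
p(x)\le e^{\wh V(y)-\wh V(x)} .
\end{equation}
By reversibility, the KL divergence between the two laws $p_t(x)P(x,x')$ and $p_{t+1}(x')P(x',x)$ on pairs equals $\KL(p_t\|p_*)-\KL(p_{t+1}\|p_*)$. These differences sum to at most $\KL(p_0\|p_*)\le\wh V(y)+\log|\cX|\le\Xi$. Apply Pinsker's inequality, average over $t$, and use $\|T^{-1}\sum_{t<T}p_{t+1}-p\|_1\le2/T$. The result is
\begin{equation}\label{eq:db}
\sum_{x,x'\in\cX}\big|p(x)P(x,x')-p(x')P(x',x)\big|\le\sqrt{2\Xi/T}+2/T\le\Xi^{-8}.
\end{equation}

\paragraph{Mollification.}
This step occurs only in the analysis. Let $\bar g(x)$ be the average of the $\Xi$-Lipschitz function $g$ over the cube $x+[-\Xi^{-5},\Xi^{-5}]^d$. The cube lies within $\Xi^{-4}$ of $x$, so $|\bar g-g|\le\Xi^{-3}$. Each $\partial_i\bar g$ is a difference of two face averages divided by $2\Xi^{-5}$, and so is $\Xi^6$-Lipschitz.

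Almost everywhere, $\nabla g=-\nabla U/\tau$ on $\{U<\ell\}$ and $\nabla g=0$ on its complement. Lemma~\ref{lem:key} then gives $-\ip{v}{\nabla g}\ge\tau^{-1}(u^*-\ell)\mathbf 1_{\{U<\ell\}}$ almost everywhere on $\Theta$. If $U(x)<\ell-\tau$, then $U<\ell$ on the whole cube around $x$. Averaging over the cube, and using $\ell\le u^*$ and the Lipschitz bound on $v$, we obtain
\begin{equation}\label{eq:drift}
-\ip{v(x)}{\nabla\bar g(x)}\ge\frac{u^*-\ell}{\tau}\,\mathbf 1_{\{U(x)<\ell-\tau\}}-1\qquad(x\in\cX).
\end{equation}
Put $\bar V=\bar g+\|\cdot-c\|^2/(2\sigma^2)$. Within distance $R$ of $c$ we have $\|\nabla\bar V\|\le2\Xi$, and on $\cN(c)$ we have $|\bar V-\wh V|\le1/4$. Hence $\wh V$ differs by at most $1$ between neighbors in $\cN(c)$.

\paragraph{Reweighting.}
Define $\bar p=p\,e^{\wh V-\bar V}$ on $\cX$ and $\bar p=0$ elsewhere. Then $p/2\le\bar p\le2p$. We claim that for each $i$,
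\begin{equation}\label{eq:shift}
\sum_{x\in h\mathbb Z^d}\big|\bar p(x+he_i)-\bar p(x)e^{\bar V(x)-\bar V(x+he_i)}\big|\le h .
\end{equation}
Write $x'=x+he_i$. If $x,x'\in\cX$, the summand equals
\[
e^{\wh V(x')-\bar V(x')}\,\frac{|p(x')P(x',x)-p(x)P(x,x')|}{P(x',x)} .
\]
Since $P(x',x)\ge1/(2ed)$, these terms sum to at most $7d\,\Xi^{-8}\le h/2$ by \eqref{eq:db}. If exactly one of the two points is in $\cX$, the other is in $\cN(c)$ and has $\wh V>\wh V(y)+\eta$. By \eqref{eq:tail}, the point in $\cX$ then has $p$-mass at most $e^{1-\eta}$. These terms sum to $\cO(e^{8\kappa\iota-\eta})\le h/2$. This proves \eqref{eq:shift}.

\paragraph{Summation by parts.}
For $x\in\cX$, Taylor's theorem gives $e^{\bar V(x)-\bar V(x+he_i)}=1-h\partial_i\bar V(x)+\cO(h^2\Xi^6)$. Multiply the differences in \eqref{eq:shift} by $v_i(x)/h$, sum over $x$ and $i$, and shift the index in the first term. Since $|v_i|\le\kappa$, $d\le\kappa$ and $h\Xi^6\le1$,
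\[
\sum_{x\in\cX}\bar p(x)\Big[\sum_{i=1}^d\frac{v_i(x-he_i)-v_i(x)}h+\ip{v(x)}{\nabla\bar V(x)}\Big]=\cO(\kappa^2).
\]
Because $B$ is symmetric and $b$ is $1$-Lipschitz, the inner sum differs from $\ip{b(x)}{q(x)}$ by at most $\kappa d$. Also $\ip{v}{\nabla\bar V}=\ip{v}{\nabla\bar g}+\sigma^{-2}\ip{b}{B(x)(x-c)}$. Therefore
\[
\sigma^{-2}\sum_x\bar p(x)\ip{b(x)}{X(x)}=-\sum_x\bar p(x)\ip{v(x)}{\nabla\bar g(x)}+\cO(\kappa^2).
\]
A miss implies $U(x)<\ell-\tau$. By \eqref{eq:drift}, the right side is at least $\frac{u^*-\ell}{2\tau}\Pr(\mathrm{miss})-\cO(\kappa^2)$. Finally, $\bar p=pwe^{g-\bar g}=pw(1+\cO(\Xi^{-3}))$ and $\sigma^{-2}\|X\|\le\Xi^2$. Replacing $\bar p$ by $pw$ thus changes the left side by $\cO(1)$. \qed

\section{Proof of Lemma \ref{lem:est}}

Independence holds because the two estimators use separate rollouts.

$(i)$ As a function of $\bar\J_j$, the variable $\chi_j$ is $3/\tau$-Lipschitz in $\|\cdot\|_\infty$. It equals $w(x)$ at $\bar\J_j=\J(x)$, because $|\wh g-g|\le1/\eta$. Integrating Hoeffding's bound gives
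\[
\E\|\bar\J_j-\J(x)\|_\infty^2\le\frac{H^2(1+\log2M)}{2^{j+1}n},\qquad\text{so}\qquad \E(\chi_j-w(x))^2\le9\iota\eta^{-3}2^{-j}.
\]
Telescoping gives $\E Y=\E\chi_{Q_{\max}}$, so the bias is at most $\Xi^{-1/2}\le\sigma$. Moreover,
\[
\E(Y-w(x))^2\le2\E(\chi_0-w(x))^2+2\sum_{j=1}^{Q_{\max}}2^j\,\E(\chi_j-\chi_{j-1})^2=\cO(\iota^2\eta^{-3}).
\]
Since $\iota^2\le\eta$ and $|w(x)-1|\le2/\eta$, part $(i)$ follows.

$(ii)$ The bounds on $\wh B$ hold by construction, and $\sigma\|\wh q\|\le4\sigma\kappa^3\sqrt H\le\kappa$. Put $\Delta_i=(F(x)-F(x-he_i))/h$. Eigenvalue clipping and the projection defining $\wh\Delta_i$ are Frobenius projections onto convex sets containing $F(x)$ and $\Delta_i$ respectively. They therefore do not increase the errors. Using \eqref{eq:Fdiff} and $n^{-1/2}\le\sigma/\kappa^2$, we get
\[
\E\|\wh B-B(x)\|\le\kappa^2n^{-1/2}\le\sigma,\qquad \E\|\wh\Delta_i-\Delta_i\|\le4\sqrt H\sigma/\kappa^2 .
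\]
Also $\|B(x-he_i)-B(x)\|\le\Xi h\le\sigma$. By \eqref{eq:inv}, $q(x)=\sum_iB(x)\Delta_iB(x-he_i)e_i$. Replacing the three factors one at a time gives
\[
\E\|\wh q-q(x)\|\le d\,(4\kappa+4+8\kappa)\sqrt H\sigma\le16/\iota^2\le1 .
\]
The bound on $\wh X$ follows from \eqref{eq:Xhat}. \qed

\section{Proof of Lemma \ref{lem:ascent}}

On a hit, $U(x)\ge U(y)+u-4\tau\ge U(y)+u/2$. Hence $U(y)$ never decreases. In each round $\wh V(y)=u/\tau\ge\eta$ and $R^2/(8\sigma^2)=2u/\tau$, which gives the first condition in \eqref{eq:cond}. The left side of the second condition is at least $U(0)-\tau(\eta+3)$, and $\tau(\eta+3)<\epsilon\le\zeta$. So \eqref{eq:cond} holds. There are $\cO(\iota)$ values of $u$, and each move has length at most $R$. Thus $\|y\|=\cO(\iota NR)=\cO(\kappa\iota^3)$.

Since $u/\tau\ge\kappa^2$, on $\cX$ we have
\[
\sigma^{-2}\|X\|\le\kappa R/\sigma^2+4\kappa^3\sqrt H=\cO(\kappa\sqrt Hu/\tau).
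\]
As $w\le2$ and $\|b\|\le1$, Lemma~\ref{lem:gibbs} gives $(u^*-\ell)\Pr(\mathrm{miss})=\cO(\kappa\sqrt Hu)$ whenever $\ell\le u^*$. Call a round \emph{early} if it starts with $u^*-U(y)>C_1\kappa\sqrt Hu$. Because $\ell\le U(y)+2u$, we can choose the absolute constant $C_1\ge2$ so that each early round is a hit with conditional probability at least $1/2$.

Suppose the stage with gain $u$ starts with $u^*-U(y)\le2C_1\kappa\sqrt Hu$. This holds for $u=H$, since $f$ varies by at most $H$ on $\mathcal Y$. At most $2C_1\kappa\sqrt H+1$ early rounds of this stage can be hits. The expected number of its early rounds is therefore $\cO(\kappa\sqrt H)$. By Markov's inequality, all $N$ rounds are early with probability $\cO(\iota^{-2})$. Otherwise the stage ends with $u^*-U(y)\le C_1\kappa\sqrt Hu$, which is the hypothesis for the next stage. Take a union bound over the $\cO(\iota)$ stages, and note that the last has $u<2\kappa\eta\tau$. \qed

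\section{Proof of Lemma \ref{lem:stable}}

Let $\Psi_k(x)=\|x-c_k\|^2/(2\sigma^2)$ and $V_k=(\ell_k-U)_+/\tau+\Psi_k$. We prove by induction that $V_k(y_k)\le\Lambda$, which implies $U(y_k)\ge\ell_k-\Lambda\tau$. Accuracy gives $V_0(y_0)\le1$.

Assume $V_k(y_k)\le\Lambda$. Then $\|y_k-c_k\|\le\bar\sigma\le R$, so $y_k\in\cN(c_k)$. Moreover,
\[
\wh V(y_k)+\eta+2\le2\Lambda=10\kappa^2\iota^2\le\kappa^4\iota^4/32=R^2/(8\sigma^2).
\]
We have $\ell_k\ge U(0)-\tau-2K\eta\tau$ and
\[
\tau(1+2K\eta+2\Lambda)=\cO\big((\kappa+D)H\epsilon/\iota^4\big)<\zeta .
\]
Thus \eqref{eq:cond} holds. Write $x=y_{k+1}$. By the definition of $\cX$, $V_k(x)\le\Lambda+\eta+2\le2\Lambda$. Hence $\|x-c_k\|\le\bar\sigma$, and Lemma~\ref{lem:est}$(ii)$ gives $\|\wh X_k\|\le\kappa(\bar\sigma+\sigma)\le2\kappa\bar\sigma$.

The update of the center gives
\[
x-c_{k+1}=(I-\wh B/\kappa)(x-c_k)-\sigma^2\wh q/\kappa-(\tilde\beta_k-\beta_{k+1}).
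\]
Its norm is at most $(1-1/\kappa)\|x-c_k\|+2\sigma$. By convexity of the square,
\[
\Psi_{k+1}(x)\le(1-1/\kappa)\Psi_k(x)+2\kappa\le\Lambda-4\eta+2+2\kappa\le\Lambda-3\eta .
\]
On a hit, $(\ell_{k+1}-U(x))_+/\tau\le2\eta+3\le3\eta$, so $V_{k+1}(x)\le\Lambda$. On a miss with $\ell_{k+1}\le U(x)$, we have $V_{k+1}(x)=\Psi_{k+1}(x)\le\Lambda$. On a miss with $\ell_{k+1}>U(x)$, we have $V_{k+1}(x)\le V_k(x)-2\eta+2\kappa\le\Lambda$. \qed

\section{Proof of Theorems \ref{thm:main} and \ref{thm:ascent}}\label{app:final}

\subsection{Overall Proof Framework}

It suffices to show that one run returns a point with $U\ge u^*-\epsilon/2$ with probability at least $1/2$. Some run of the amplified algorithm then succeeds with probability at least $1-\delta/2$. By Hoeffding's inequality, all final evaluations are within $\epsilon/4$ with probability at least $1-\delta/2$. On both events \eqref{eq:goal} holds.

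A Gibbs step evaluates $\wh U$ at most $T$ times, each time by one pass over a stored batch. This gives the stated running time.

\subsection{Proof of Theorem \ref{thm:main}}

Condition on an output $y_0$ satisfying all conclusions of Lemma~\ref{lem:ascent}. Let $\E_k$ and $\Pr_k$ condition on the history up to and including the surrogate of round $k$. Define the stopping time
\[
S=\min\big(\{k:\ell_k>u^*-\epsilon/4\}\cup\{K\}\big).
\]
If $S<K$, Lemma~\ref{lem:stable} shows that the output has utility at least $u^*-\epsilon/4-\Lambda\tau\ge u^*-\epsilon/2$. We therefore bound $\E S$.

\paragraph{Bounding the buffer.}
Let $\xi_k=2\bar\sigma|Y_k-1|$. Lemma~\ref{lem:stable} gives $\|\beta_{k+1}\|\le(\|\beta_k\|+\xi_k-\sigma)_+$. By Lemma~\ref{lem:est}, $\E_k\xi_k^2=\cO(\sigma^2\Lambda/\eta^2)=\cO(\sigma^2/\iota^2)\le\sigma^2/4$. Consequently,
\[
\E_k\|\beta_{k+1}\|^2\le\|\beta_k\|^2-\sigma\|\beta_k\|+2\sigma^2 .
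\]
Summing over $k<S$ and using $\beta_0=0$ yields
\begin{equation}\label{eq:buffer}
\E\sum_{k<S}\|\beta_k\|\le2\sigma\,\E S .
\end{equation}

\paragraph{Decrease of the potential.}
Put $z_k=c_k+\beta_k$. Then $z_{k+1}=z_k+Y_k\wh X_k/\kappa$. Since $\Phi$ has a $1$-Lipschitz gradient on all of $\R^d$,
\[
\Phi(z_{k+1})\le\Phi(z_k)-\frac{Y_k}{\kappa}\ip{b(z_k)}{\wh X_k}+2\bar\sigma^2Y_k^2 .
\]
Write $x=y_{k+1}$. We have $\|b(z_k)-b(x)\|\le\bar\sigma+\|\beta_k\|$. Lemma~\ref{lem:est} gives $\E_kY_k^2\le2$ and
\[
\big\|\E_k[Y_k\wh X_k\mid x]-w(x)X(x)\big\|\le2\kappa\sigma\bar\sigma+2(\sigma\bar\sigma+\sigma^2)\le6\kappa\bar\sigma^2 .
\]
It follows that
\[
\E_k\Phi(z_{k+1})\le\Phi(z_k)-\frac1\kappa\E_k\big[w(x)\ip{b(x)}{X(x)}\big]+\cO(\bar\sigma^2+\bar\sigma\|\beta_k\|).
\]
For $k<S$ we have $u^*-\ell_k\ge\epsilon/4$. The parameter choices give
\[
\bar\sigma^2=20\kappa^2\iota^2\sigma^2=\frac{20}{\kappa^2H\iota^2},\qquad \frac{\sigma^2\epsilon}{8\kappa\tau}=\frac{\iota^5\bar\sigma^2}{160}.
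\]
Lemma~\ref{lem:gibbs} therefore implies, for $k<S$,
\begin{equation}\label{eq:pot}
\E_k\Phi(z_{k+1})\le\Phi(z_k)-\frac{\iota^5\bar\sigma^2}{160}\,{\Pr}_k(\mathrm{miss})+\cO(\bar\sigma^2+\bar\sigma\|\beta_k\|).
\end{equation}

\paragraph{Counting rounds.}
Let $N^+$ and $N^-$ count the hits and misses in rounds $k<S$. Sum \eqref{eq:pot} over these rounds. Using \eqref{eq:buffer}, $\Phi\ge0$, and $\Phi(z_0)\le D+\|y_0\|\le D+\cO(\kappa\iota^3)$, we obtain
\[
\E N^-\le\cO\big(\kappa^2H(\kappa+D)\big)+\cO(\iota^{-5})\,\E S .
\]
By the definition of $S$ and Lemma~\ref{lem:ascent},
\[
2\eta\tau(N^+-N^-)=\ell_S-\ell_0\le(u^*-\ell_0)_++2\eta\tau=\cO(\kappa^2\sqrt H\eta\tau).
\]
Thus $S=N^++N^-\le2N^-+\cO(\kappa^2\sqrt H)$. Absorbing the term $\cO(\iota^{-5})\E S$ gives $\E S=\cO(\kappa^2H(\kappa+D))$. By Markov's inequality, $\Pr(S=K)=\cO(1/\iota)$. Adding the failure probabilities of the warm start and the surrogates, one run fails with probability $\cO(1/\iota)\le1/2$.

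\paragraph{Sample complexity.}
A run has $\tO(K)$ rounds, including the warm start. Each round runs at most two policies and uses $\cO(\iota nH)$ expected transitions. Since $K=\tO(\kappa^2(\kappa+D)H)$ and $n=\tO(\kappa^9H^2\epsilon^{-2})$, the total is $\tO(\kappa^{11}(\kappa+D)H^4\epsilon^{-2})$. Replacing $\epsilon$ by $\epsilon/C$ restores the original units. \qed

\subsection{Proof of Theorem \ref{thm:ascent}}

Lemmas~\ref{lem:eval}--\ref{lem:gibbs} and \ref{lem:ascent} do not use $\Phi$, and they use the margin only through $\epsilon\le\zeta$. With $\tau=\epsilon/(\kappa^3\sqrt H\iota^7)$, Lemma~\ref{lem:ascent} gives $u^*-U(y)\le\cO(\epsilon/\iota^5)\le\epsilon/2$ with probability $1-\cO(1/\iota)$. There are $\tO(\kappa\sqrt H)$ rounds. Each uses $n=\tO(\kappa^9H^3\epsilon^{-2})$ rollouts of one policy, of mean length $H$. Multiplying these and rescaling gives the claim. \qed

\section{Proof of Proposition \ref{prop:lower}}

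By scaling, take $C=2$. Let $\Delta=25\epsilon/H\le1/4$, and index the two instances by $\varsigma\in\{\pm1\}$. There is an initial state $s_0$ and two absorbing states $s_\pm$. The actions are $\pm1$. From $s_0$, action $a$ leads back to $s_0$ with probability $\gamma$ and to $s_\pm$ with probability $(1-\gamma)(1\pm\varsigma a\Delta)/2$. Let $r_1=\mathbf 1_{\{s=s_+\}}$ and $r_2=\mathbf 1_{\{s=s_0,\,a=1\}}$. With $H_0=1/(1-\gamma^2)\in[H/2,H]$, put
\[
f(y)=y_1-\operatorname{dist}\big(y_2,[H_0/3,2H_0/3]\big).
\]
This function is concave and $2$-Lipschitz. A policy that plays $a=1$ at $s_0$ with probability $p$ has utility
\[
\gamma H_0/2+\gamma H_0\varsigma\Delta\,(p-1/2)-H_0\operatorname{dist}\big(p,[1/3,2/3]\big).
\]
The maximum is at $p=1/2+\varsigma/6$. If $\varsigma(p-1/2)\le0$, the loss is at least $\gamma H_0\Delta/6\ge H\Delta/24>\epsilon$.

Let $\pi_\theta$ have $p=1/(1+e^{-\theta})$, with $\theta_0=0$. Let $\pi_\theta$ and $\pi^*$ be uniform at $s_\pm$. Then we may take $G_1=1$, $G_2=1/4$ and $D=\log2$. If $|p-1/2|\ge1/3$, then $U(\theta)-U(0)\le-H_0/12\le-\zeta$. So on $\Theta$ we have $p\in(1/6,5/6)$ and $F=(H_0/H)p(1-p)\ge5/72$, which gives $\kappa=18$. Every advantage function vanishes at $s_\pm$ and has mean zero over the two actions at $s_0$. It is therefore a multiple of $\psi_\theta$, and the policy gradient theorem gives $\eb=0$.

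A successful learner identifies $\varsigma$ with probability at least $3/4$. Each transition adds at most
\[
(1-\gamma)\Delta\log\frac{1+\Delta}{1-\Delta}\le\frac{3\Delta^2}{H}
\]
to the KL divergence between the laws of its observations in the two instances. By the chain rule and data processing, its expected number of transitions is at least $\frac12\log3\cdot H/(3\Delta^2)=\Omega(H^3\epsilon^{-2})$. \qed

\end{document}
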